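\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CE}{C_{\mathrm{Exact}}}
\newcommand{\CW}{C_{\mathrm{Wyner}}}
\newcommand{\T}{\mathsf{T}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{The Exact Common Information of Gaussian Vectors Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu recently obtained a closed form for the exact common information of two
jointly Gaussian variables. We show that this formula has no computable
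extension to Gaussian vectors. Consider $k$ terminals, each of which must output
one coordinate of a memoryless Gaussian source with a rational covariance
matrix, where $k$ is part of the input. We prove that: 1) no algorithm computes
the exact common information, or approximates it within any computable additive
error $o(k)$, even when all eigenvalues of the covariance matrix lie in
$[1,20]$; 2) Wyner's common information, which is a convex program, approximates
it within $k/2$ nats; and 3) no fixed number of letters makes the Yu--Tan
cross-entropy expression tight for all these sources. The proof reduces the
converse to Gaussian conditional laws, encodes the strategies of a nonlocal game
in their noncommuting covariance matrices, and applies the theorem
$\mathrm{MIP}^*=\mathrm{RE}$. A random rotation turns a perfect strategy into an
exact code whose rate gain does not depend on the dimension of the strategy.
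\end{abstract}

\begin{IEEEkeywords}
Gaussian vectors, Exact common information, Uncomputability, Multi-marginal
transport, Nonlocal games
\end{IEEEkeywords}

\section{Introduction}

\subsection{Common information}

Suppose that $k$ terminals receive the same random variable $W$ and then act
independently. How much entropy must $W$ have if their outputs are to follow a
prescribed joint law $\pi$? Wyner \cite{Wyner} answered this for two terminals
when a vanishing approximation error is allowed. His answer extends to $k$
terminals \cite{LXC}: it is the infimum $\CW$ of $I(X_1,\dots,X_k;W)$ over all
$W$ that make $X_1,\dots,X_k$ conditionally independent.

Kumar, Li, and El Gamal \cite{KLE} asked the same question with no error
allowed. Write $n$ samples of the source as a $k\times n$ matrix
$X\sim\pi^{\otimes n}$, whose row $X_i\in\R^n$ is the output of terminal $i$.
Call a random variable $W$ a \emph{decomposition} if the rows of $X$ are
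conditionally independent given $W$. The exact common information is
\[
\CE=\lim_{n\to\infty}\frac1n\inf\{H(W):W\text{ is a discrete decomposition}\}.
\]
By subadditivity, the limit is also the infimum over $n$. Logarithms are natural
throughout.

For two terminals, Yu and Tan \cite{YT} expressed $\CE$ through a maximal
cross-entropy over couplings and showed that it can exceed $\CW$. Yu \cite{YuD}
has since proved that their expression is additive, which gives a single-letter
formula for every pair of finite-alphabet sources. For $k$ terminals and
log-concave densities, Li and El Gamal \cite{LEG} bounded the one-shot cost in
terms of the dual total correlation.

\subsection{The Gaussian setting}

Let $\pi_\Sigma=\calN(0,\Sigma)$, where $\Sigma\succ0$ is a $k\times k$ matrix.
Wyner's quantity is then the value of a convex program:
\begin{equation}\label{eq:wyner}
\CW(\Sigma)=\frac12\min\Big\{\log\det\Sigma-\sum_{i=1}^k\log a_i:\
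0\prec\diag(a)\preceq\Sigma\Big\}.
\end{equation}
For $k=2$ and correlation $\rho\in[0,1)$, Yu \cite{YuG} proved the formula
conjectured in \cite{YT},
\begin{equation}\label{eq:yu}
\CE=\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}.
\end{equation}
His converse uses Fathi's transport inequality \cite{Fathi} and a determinant
inequality. The first deals with non-Gaussian conditional laws, and the second
with the covariance matrices of long blocks.

The next question is what replaces \eqref{eq:yu} for a general $\Sigma$. There
is good reason to expect an answer. Fathi's inequality has multi-marginal
extensions in which Gaussians remain extremal \cite{NT,CW}, and Gaussian
extremality usually leaves only a finite-dimensional optimization. We show that
in this problem it leaves an optimization that no algorithm can solve.

\subsection{Main results}

Call $d:\mathbb N\to\mathbb N$ a \emph{sublinear error} if $d$ is computable and
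$d(k)/k\to0$. Constants and $\lceil k^{0.99}\rceil$ are examples. Our main
result is a reduction from the halting problem.

\begin{thm}\label{thm:reduction}
For every sublinear error $d$, there is an algorithm that maps a Turing machine
$\mathsf M$ to an integer $k$, a rational $k\times k$ matrix $\Sigma$ with
$I\preceq\Sigma\preceq20I$, and a rational number $R$, such that
\begin{align*}
\mathsf M\text{ halts}&\ \Longrightarrow\ \CE(\Sigma)\le R-d(k),\\
\mathsf M\text{ does not halt}&\ \Longrightarrow\ \CE(\Sigma)\ge R+d(k).
\end{align*}
\end{thm}

Applying this with $d+1$ in place of $d$ gives the following.

\begin{thm}\label{thm:uncomputable}
Let $d$ be a sublinear error. No algorithm, given $k$ and a rational $k\times k$
matrix $\Sigma$ with $I\preceq\Sigma\preceq20I$, always outputs a number within
$d(k)$ of $\CE(\Sigma)$. In particular, $\CE$ is uncomputable on Gaussian
sources.
\end{thm}

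The order of the error cannot be raised from $o(k)$ to $O(k)$.

\begin{thm}\label{thm:sandwich}
For every $k\times k$ matrix $\Sigma\succ0$,
\[
\CW(\Sigma)\le\CE(\Sigma)\le\CW(\Sigma)+\frac k2 .
\]
\end{thm}

Let $\Gamma_n(\Sigma)$ denote the $n$-letter cross-entropy expression of
\cite{YT,YuG}, written for $k$ terminals in \eqref{eq:Gamma} below. One letter
suffices for a Gaussian pair. For Gaussian vectors, no fixed number does.

\begin{thm}\label{thm:letters}
For every $n_0$, there are $k$ and a rational $k\times k$ matrix $\Sigma$ with
$I\preceq\Sigma\preceq20I$ such that
$\frac1n\Gamma_n(\Sigma)\ge\CE(\Sigma)+1$ for all $n\le n_0$.
\end{thm}

\begin{rem}
The number of terminals grows with the machine $\mathsf M$. We do not prove
uncomputability for any fixed $k$, and we do not know whether the error
$\epsilon k$ is attainable for every $\epsilon>0$.
\end{rem}

\begin{rem}
Consider exact channel synthesis \cite{YT2} with several receivers. A sender
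observes $X_1$ and broadcasts one message, from which $k-1$ receivers generate
$X_2,\dots,X_k$. Without shared randomness, the admissible messages are exactly
the discrete decompositions. The optimal communication rate for this Gaussian
problem is therefore uncomputable too.
\end{rem}

Undecidability is known in network coding \cite{Li}, and Wyner's common
information and the one-shot common entropy of finite-alphabet sources are
NP-hard to compute \cite{BV}. Those problems are discrete from the outset. Here
the source is a well-conditioned Gaussian vector, and its approximate version
\eqref{eq:wyner} is convex.

Section~\ref{sec:bounds} adapts known tools to $k$ terminals. These are the
cross-entropy converse and the truncated random codes of \cite{YT,YuG}, the
dyadic decomposition of \cite{LEG}, and the Gaussian extremality of
\cite{NT,CW}. Section~\ref{sec:reduction} contains the new constructions. Its
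one deep external input is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji,
Natarajan, Vidick, Wright, and Yuen \cite{MIP}.

\section{Multi-letter Bounds and Proof of Theorem \ref{thm:sandwich}}
\label{sec:bounds}

For a real $n\times n$ matrix $F$, write $\tau F=\frac1n\tr F$,
$\|F\|^2=\tau(F^\T F)$, and $|F|=(F^\T F)^{1/2}$. For a vector, $|\cdot|$ is the
Euclidean norm. Put $K=\Sigma^{-1}$ and
\[
q(x)=\sum_{i\ne j}K_{ij}\langle x_i,x_j\rangle,\qquad x_1,\dots,x_k\in\R^n .
\]
For a tuple $\mu=(\mu_1,\dots,\mu_k)$ of centered laws on $\R^n$ with finite
second moments, let
\[
\calT(\mu)=\frac1n\sup\{\E_Q\,q:\ Q\text{ is a coupling of }\mu_1,\dots,\mu_k\}.
\]
The product coupling shows that $\calT\ge0$. We write $\calT(A)$ when
$\mu_i=\calN(0,A_i)$ for all $i$.

\subsection{A Multi-letter Bound}

Given a decomposition $W$, let $\mu_w$ be the tuple of centered conditional laws
of the rows given $W=w$. Define
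\begin{equation}\label{eq:Gamma}
\Gamma_n(\Sigma)=\inf_W\Big\{I(X;W)+\frac n2\,\E\,\calT(\mu_W)\Big\},
\end{equation}
where $W$ ranges over all decompositions, discrete or not.

\begin{prop}\label{prop:converse}
Every discrete decomposition satisfies $H(W)\ge\Gamma_n(\Sigma)$. Hence
$\CE(\Sigma)\ge\inf_n\frac1n\Gamma_n(\Sigma)$.
\end{prop}

\begin{IEEEproof}
Fix $w$ with $P_W(w)>0$. The conditional law of each row is dominated by a
multiple of its marginal. It thus has a density $p_i$, with finite entropy and
second moment. Almost everywhere,
\[
P_W(w)\prod_ip_i(x_i)\le\pi_\Sigma^{\otimes n}(x).
\]
By averaging over products of small balls, this holds whenever each $x_i$ is a
Lebesgue point of $p_i$. It therefore holds almost surely under every coupling
$Q$ of the $p_i$. Take logarithms and integrate against $Q$. The expectation of
$-\log\pi_\Sigma^{\otimes n}$ under $Q$ exceeds its expectation under the
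product coupling by $\frac12\E_Q\,q(X-\E_QX)$. Consequently,
\[
-\log P_W(w)\ge D(P_{X|W=w}\|\pi_\Sigma^{\otimes n})+\frac n2\calT(\mu_w).
\]
Now average over $w$.
\end{IEEEproof}

\subsection{Gaussian Extremality}

The next lemma is an instance of the Gaussian saturation proved by Nakamura and
Tsuji \cite{NT} under symmetry, and by Courtade and Wang \cite{CW} under
centering. For completeness we give a proof by doubling, as in \cite{GN,CW}.

\begin{lem}\label{lem:gauss}
Let $z_i>0$ and $\gamma_i=\calN(0,I_n/z_i)$. The functional
$\Phi(\mu)=\frac2n\sum_iD(\mu_i\|\gamma_i)+\calT(\mu)$ attains its minimum over
centered tuples at a tuple of nondegenerate Gaussians.
\end{lem}

\begin{IEEEproof}
By gluing and Cauchy--Schwarz, $\calT$ is continuous in the Wasserstein distance
$W_2$. It is also lower semicontinuous along any weakly convergent sequence
$\mu^{(t)}\to\mu$ with bounded second moments. To see this, partition $\R^n$,
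for each $i$, into finitely many $\mu_i$-continuity sets of positive
$\mu_i$-mass. Let a hat denote the law obtained by moving each cell to its
barycenter. Any coupling of the cells can be lifted by drawing the points
independently inside their cells. Since $q$ has no diagonal terms, this gives
$\calT(\mu^{(t)})\ge\calT(\hat\mu^{(t)})$. Moreover,
$\hat\mu^{(t)}\to\hat\mu$ in $W_2$, and $\hat\mu$ can be made arbitrarily
$W_2$-close to $\mu$. This proves the semicontinuity.

Sublevel sets of $D(\cdot\|\gamma_i)$ are weakly compact and have bounded second
moments, so centering passes to weak limits. Hence $\Phi$ has a minimizer $\mu$.

Let $X_i,X_i'$ be independent with law $\mu_i$, and put
$X_i^\pm=(X_i\pm X_i')/\sqrt2$. Let $\mu_i^+$ be the law of $X_i^+$, and let
$\mu^-_{i,x_i}$ be the law of $X_i^-$ given $X_i^+=x_i$. The latter is
symmetric, hence centered. Draw $X^+$ from an optimal coupling of $\mu^+$. Given
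$X^+=x$, draw $X^-$ from a measurably selected optimal coupling of
$\mu^-_x=(\mu^-_{i,x_i})_i$. Then both $(X^+\pm X^-)/\sqrt2$ are couplings of
$\mu$, so
\[
2\calT(\mu)\ge\calT(\mu^+)+\E\,\calT(\mu^-_{X^+}).
\]
The chain rule and rotation invariance give
\[
2D(\mu_i\|\gamma_i)=D(\mu_i^+\|\gamma_i)+\E D(\mu^-_{i,X_i^+}\|\gamma_i).
\]
Thus $2\Phi(\mu)\ge\Phi(\mu^+)+\min\Phi$, and $\mu^+$ is also a minimizer. On
iterating, the central limit theorem and lower semicontinuity give a Gaussian
minimizer. It is nondegenerate because its relative entropies are finite.
\end{IEEEproof}

\begin{prop}\label{prop:lower}
Let $Z\succeq0$ be a $k\times k$ matrix with diagonal entries $z_i>0$. Then
\begin{equation}\label{eq:lower}
\frac2n\Gamma_n(\Sigma)\ge\log\det\Sigma-\tr(Z\Sigma)
+\inf_A\Big\{\sum_i\tau(z_iA_i-\log A_i)+\calT(A)\Big\},
\end{equation}
where $A_1,\dots,A_k$ range over positive definite $n\times n$ matrices.
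\end{prop}

\begin{IEEEproof}
Take a decomposition with $I(X;W)<\infty$, and put $a_i=\E\,\tau\Cov(X_i|W)$.
Conditional independence and the law of total covariance give
$\diag(a)\preceq\Sigma$. Hence $\sum_iz_ia_i\le\tr(Z\Sigma)$. Also,
\begin{equation}\label{eq:MI}
\frac2nI(X;W)=\log\det\Sigma+\sum_i\Big[\log(2\pi e)-\frac2nh(X_i|W)\Big].
\end{equation}
Apply Lemma~\ref{lem:gauss} to $\mu_w$ and average over $w$. This shows that the
infimum in \eqref{eq:lower} is at most
\[
\sum_i\Big[\log(2\pi e)-\frac2nh(X_i|W)+z_ia_i\Big]+\E\,\calT(\mu_W).
\]
Combining these relations proves \eqref{eq:lower}.
\end{IEEEproof}

\subsection{From Decompositions to Exact Codes}

\begin{prop}\label{prop:upper}
Suppose that $X=Y+\Omega\sim\pi_\Sigma^{\otimes n}$, where the rows of $Y$ are
conditionally independent given $W$, and $\Omega$ is independent of $(W,Y)$ with
independent rows $\Omega_i\sim\calN(0,a_iI_n)$, $a_i>0$. Let $L_i(w)$ be bounded
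measurable symmetric matrices such that $q(x)\le\sum_ix_i^\T L_i(w)x_i$ for all
$x$ and $w$. Then
\begin{equation}\label{eq:upper}
n\,\CE(\Sigma)\le I(X;W)+\frac12\sum_i\E\tr\big(L_i(W)\Cov(X_i|W)\big).
\end{equation}
\end{prop}

\begin{IEEEproof}
\emph{Step 1: Set aside a little noise.} For $\eta\in(0,1)$, let
$X'=Y+\sqrt{1-\eta}\,\Omega$. Its law is $\pi_{\Sigma'}^{\otimes n}$, where
$\Sigma'=\Sigma-\eta\diag(a)\succ0$. The hypothesis on $q$ holds for
$K'=\Sigma'^{-1}$ with $L_i'=L_i+\delta I$, where $\delta\to0$ as $\eta\to0$.
Let $p_i(\cdot|w)$ and $m_i$ be the conditional density and mean of $X_i'$. With
$y_i=x_i-m_i$, define
\[
g_i(x_i,w)=\log p_i(x_i|w)+\frac n{2k}\log\det(2\pi\Sigma')
+\Big\langle\sum_jK'_{ij}m_j,\frac{m_i}2+y_i\Big\rangle
+\frac12y_i^\T(K'_{ii}I+L_i')y_i .
\]
These functions are integrable under the law of $(X',W)$. Expanding the Gaussian
exponent gives
\begin{equation}\label{eq:separable}
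\log\frac{\prod_ip_i(x_i|w)}{\pi_{\Sigma'}^{\otimes n}(x)}\le\sum_ig_i(x_i,w)
\end{equation}
and
\[
R_\eta:=\sum_i\E g_i=I(X';W)+\frac12\sum_i\E\tr\big(L_i'\Cov(X_i'|W)\big).
\]
We have $I(X';W)=h(X')-h(\sqrt{1-\eta}\,\Omega)-I(X';Y|W)$, and
$I(X';Y|W)\ge I(X;Y|W)$ by data processing. So $\limsup_{\eta\to0}R_\eta$ is at
most the right side of \eqref{eq:upper}. It suffices to prove $n\CE\le R_\eta$.

\emph{Step 2: Pass to a discrete source.} Let $f$ be the density of
$\calN(u,\eta a_i)$. On each dyadic interval of length $2^{-\ell}$, let $f_\ell$
equal the infimum of $f$ there. The identity
$f=f_0+\sum_{\ell\ge1}(f_\ell-f_{\ell-1})$ writes $f$ as a mixture of uniform
laws on dyadic intervals. The level of the interval exceeds $\ell$ with
probability $\int(f-f_\ell)\le2^{-\ell}\int|f'|$, a bound independent of $u$.

Apply this random choice of an interval independently to each entry $u$ of $X'$.
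Row $i$ yields a box $B_i\subset\R^n$. Independent uniform points of
$B_1,\dots,B_k$ have joint law $\pi_\Sigma^{\otimes n}$. An interval of level
$\ell$ is specified by $\ell$, the unit interval containing it, and $\ell$ bits.
Hence $B=(B_1,\dots,B_k)$ has finite entropy. It is enough to synthesize the law
$P^{(r)}$ of $r$ independent copies of $B$.

\emph{Step 3: Cover and correct.} Fix $\epsilon>0$. Choose sets $\mathcal B_i$
of at most $e^{r(H(B_i)+1)}$ sequences of boxes, with probabilities tending to
$1$. For $\mathbf w=(w_1,\dots,w_r)$, restrict the density
$\prod_tp_i(x_{it}|w_t)$ to the set
\[
\Big\{\sum_tg_i(x_{it},w_t)\le r(\E g_i+\epsilon)\Big\},
\]
pass it through the channel of Step 2, and restrict the result to
$\mathcal B_i$. Let $\nu_{\mathbf w}$ be the product over $i$ of these
subprobability measures. By \eqref{eq:separable},
$\nu_{\mathbf w}\le e^{r(R_\eta+k\epsilon)}P^{(r)}$. For
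$\mathbf W\sim P_W^{\otimes r}$, we have $\E\nu_{\mathbf W}\le P^{(r)}$. The
mass of $\E\nu_{\mathbf W}$ tends to $1$ by the law of large numbers.

Let $\bar\nu$ be the average of
$M=\lceil e^{r(R_\eta+(k+1)\epsilon)}\rceil$ independent copies of
$\nu_{\mathbf W}$. By the Chernoff bound, the inequality
$\bar\nu\le(1+1/r)P^{(r)}$ fails at a given point with probability at most
$\exp(-e^{r\epsilon}/(3r^2))$. Only the exponentially many points of
$\prod_i\mathcal B_i$ matter. Thus some realization satisfies this inequality
everywhere and has mass $1-o(1)$. Write
\[
P^{(r)}=(1+1/r)^{-1}\bar\nu+\varrho,
\]
where $0\le\varrho\le P^{(r)}$ and $\varrho$ has mass $o(1)$. The first term is
a combination of $M$ product laws, and the second is a combination of point
masses. The index of the component is a discrete decomposition, with entropy at
most
\[
\log2+\log M+\sum_{\mathbf b}\varrho(\mathbf b)\log\frac1{P^{(r)}(\mathbf b)} .
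\]
The last term is $o(r)$, because $-\frac1r\log P^{(r)}$ converges in $L^1$ to
$H(B)$. Let $r\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:sandwich}}

In \eqref{eq:MI}, the maximum entropy property of Gaussians and Jensen's
inequality give $\frac2nh(X_i|W)\le\log(2\pi ea_i)$. Since
$\diag(a)\preceq\Sigma$, the quantity $\frac1nI(X;W)$ is at least the right side
of \eqref{eq:wyner}. So is $\frac1nH(W)$ when $W$ is discrete.

Conversely, let $a$ be optimal in \eqref{eq:wyner}. Take $n=1$ and
$W=Y\sim\calN(0,\Sigma-\diag(a))$, which attains \eqref{eq:wyner}. Because
$K\preceq\diag(a)^{-1}$, Proposition~\ref{prop:upper} applies with
$L_i=1/a_i-K_{ii}$. It gives
\[
\CE(\Sigma)\le\CW(\Sigma)+\frac12\sum_i(1-K_{ii}a_i)\le\CW(\Sigma)+\frac k2 .
\]
For $k=2$, the middle expression is \eqref{eq:yu}.

\section{Proof of Theorem \ref{thm:reduction}}\label{sec:reduction}

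The reduction proceeds as follows:
\begin{align*}
\text{Turing machine}&\Longrightarrow\text{nonlocal game}
\Longrightarrow\text{linear relations among projections}\\
&\Longrightarrow\text{quadratic transport cost}
\Longrightarrow\text{Gaussian source}.
\end{align*}
The source has a baseline decomposition in which every conditional covariance is
$I$. If the machine does not halt, the baseline is nearly optimal. If it halts,
a perfect strategy supplies projections $U_i$ for which the covariances $I+3U_i$
are cheaper.

\subsection{From a Game to a Subspace}

Let $\calP$ denote the set of real orthogonal projections of the size under
consideration. A two-player game consists of finite sets of questions and
answers, a rational distribution $p(u,u')$ on pairs of questions, and a set of
rejected tuples $(u,a,u',a')$ with $p(u,u')>0$. We give the two players disjoint
sets of questions. A \emph{strategy of dimension $m$} is a family of real
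$m\times m$ matrices $E_{ua}\succeq0$ with $\sum_aE_{ua}=I$ for every question
$u$. Its rejection probability is
\[
\sum_{(u,a,u',a')\text{ rejected}}p(u,u')\,\tau(E_{ua}E_{u'a'}).
\]
This is the probability of losing when the players perform these measurements on
a maximally entangled state. Call the game \emph{$n$-sound} if every strategy of
dimension at most $n$ has rejection probability at least $1/2$. Call it
\emph{perfect} if some strategy consists of projections and has
$E_{ua}E_{u'a'}=0$ for all rejected tuples.

\begin{lem}[$\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}]\label{lem:MIP}
There is an algorithm that maps a Turing machine to a game which is perfect if
the machine halts, and $n$-sound for every $n$ if it does not.
\end{lem}

In \cite{MIP}, soundness holds against all finite-dimensional entangled
strategies. The value-one strategy there is projective and consistent, so its
restriction to the support of the reduced state gives complex projections as
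above. Identifying $\mathbb C^m$ with $\R^{2m}$ makes them real.

For a subspace $V\subseteq\R^N$, let $V_n=V\otimes\R^{n\times n}$. This is the
space of tuples $(U_1,\dots,U_N)$ of real $n\times n$ matrices, not necessarily
symmetric, that satisfy the linear relations defining $V$.

\begin{lem}\label{lem:subspace}
From a game one can compute a rational $c\in(0,10^{-5}]$ and a rational subspace
$V\subseteq\R^N$ with the following properties.
\begin{enumerate}
\item The orthogonal projection $P$ onto $V$ has $P_{ii}\le\epsilon:=c/2880$ for
all $i$.
\item If the game is perfect, then for arbitrarily large $m$ there is
$U^*\in V_m$ with all $U_i^*\in\calP$ and $\sum_i\tau U_i^*\ge cN$.
\item If the game is $n$-sound, then
$\sum_i\dist(U_i,\calP)^2\ge c\sum_i\|U_i\|^2$ for all $U\in V_n$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Take variables $E_0$ and $E_{ua}$, subject to $\sum_aE_{ua}=E_0$ for every $u$.
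List the linear forms
\[
E_0,\qquad E_{ua},\qquad E_0-E_{ua},\qquad
E_{ua}+E_{u'a'}\ \text{ for rejected }(u,a,u',a').
\]
Let $N_0$ be their number, and put $c=10^{-5}N_0^{-5}$. Repeat each form
$\lceil1/\epsilon\rceil$ times, and let $V$ be the image of the resulting linear
map. The repetition gives property 1. In a perfect strategy, $E_0=I$ and all the
listed forms are projections. Since $c\le1/N_0$, this strategy and its direct
sums give property 2.

For property 3 we may ignore the repetition. Let
$\delta^2=\sum_i\dist(U_i,\calP)^2$, and let $\hat E_0,\hat E_{ua}$ be
projections nearest to $E_0,E_{ua}$. If $Q,Q',\Pi\in\calP$ and $S=Q+Q'$, then
\[
\|QQ'\|\le\|QQ'+Q'Q\|=\|S(S-\Pi)-(S-\Pi)(I-\Pi)\|\le3\|S-\Pi\|.
\]
The matrix $(I-\hat E_0)+\hat E_{ua}$ is within $3\delta$ of $\calP$, and so is
$\hat E_{ua}+\hat E_{u'a'}$ for a rejected tuple. Hence
\begin{equation}\label{eq:orth}
\|(I-\hat E_0)\hat E_{ua}\|\le9\delta,\qquad
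\|\hat E_{ua}\hat E_{u'a'}\|\le9\delta\ \text{ for rejected tuples}.
\end{equation}

We now build a strategy on the range of $\hat E_0$. Fix $u$, and put
$S=\sum_a\hat E_{ua}$, so that $\|S-\hat E_0\|\le N_0\delta$. Since
$\hat E_0\preceq I$, the positive part of $S-I$ satisfies
$\|(S-I)_+\|\le N_0\delta$. Let $T=(I+(S-I)_+)^{-1/2}$. Then
$\|T-I\|\le N_0\delta$ and $TST=S-(S-I)_+\preceq I$. Define
$\tilde E_{ua}=\hat E_0T\hat E_{ua}T\hat E_0$, and add to one of these matrices
the remainder $\hat E_0(I-TST)\hat E_0\succeq0$. The remainder has norm at most
$2N_0\delta$. Now $\sum_a\tilde E_{ua}=\hat E_0$, and \eqref{eq:orth} gives
\[
\|\tilde E_{ua}-\hat E_{ua}\|\le(4N_0+18)\delta\le22N_0\delta .
\]
For a rejected tuple, it follows that
\[
\tau(\tilde E_{ua}\tilde E_{u'a'})
\le\|\hat E_0\|\,\|\tilde E_{ua}\tilde E_{u'a'}\|\le53N_0\delta\|\hat E_0\|.
\]
If $\hat E_0\ne0$, the normalized trace on its range is $\tau/\|\hat E_0\|^2$.
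There are at most $N_0$ rejected tuples, so soundness yields
$\|\hat E_0\|\le106N_0^2\delta$. This also holds if $\hat E_0=0$. By
\eqref{eq:orth}, $E_0$ and all $E_{ua}$ have norm at most $116N_0^2\delta$.
Therefore $\sum_i\|U_i\|^2\le232^2N_0^5\delta^2\le\delta^2/c$.
\end{IEEEproof}

\subsection{A Determinant Functional That Detects Projections}

Let $\beta_0=2\log2-1=0.386\ldots$. For a real square matrix $U$, define
\[
\Psi_\beta(U)=2\tau\log\frac{I+|I-U|}2+\tau U+\beta\|U\|^2 .
\]

\begin{lem}\label{lem:wells}
$\Psi_{\beta_0}(U)\ge\frac1{40}\dist(U,\calP)^2$.
\end{lem}

\begin{IEEEproof}
For $f\ge0$, let $\psi(f)=2\log\frac{1+f}2+1-f+\beta_0(1-f)^2$. Then
$\psi(0)=\psi(1)=0$ and
\[
\psi'(f)=(f-1)\Big(2\beta_0-\frac1{1+f}\Big).
\]
For $f\ge1/2$, the second factor exceeds $1/10$, so $\psi(f)\ge(1-f)^2/20$. On
$[0,1/2]$, $\psi$ is concave, so $\psi(f)\ge2f\psi(1/2)\ge f^2/20$. Thus
$\psi(f)\ge\frac1{20}\dist(f,\{0,1\})^2$.

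Write $F=I-U=O|F|$ with $O$ orthogonal. Expanding the square gives
\[
\Psi_{\beta_0}(U)=\tau\psi(|F|)+(1+2\beta_0)(\tau|F|-\tau F).
\]
Let $\Pi$ be the spectral projection of $|F|$ for $[1/2,\infty)$. Then
$\||F|-\Pi\|^2\le20\,\tau\psi(|F|)$. Since $\Pi\preceq2|F|$,
\[
\|(O-I)\Pi\|^2=\tau\big((2I-O-O^\T)\Pi\big)\le4(\tau|F|-\tau F).
\]
Hence
$\|U-(I-\Pi)\|^2\le2\||F|-\Pi\|^2+2\|(O-I)\Pi\|^2\le40\Psi_{\beta_0}(U)$.
\end{IEEEproof}

Choose a rational $\beta\in[\beta_0-c/40,\ \beta_0-c/80]$, and put
$\lambda=1/(4\beta)<0.65$. Lemmas~\ref{lem:subspace} and~\ref{lem:wells} show
that, if the game is $n$-sound, then
\begin{equation}\label{eq:sound}
\sum_i\Psi_\beta(U_i)\ge0\qquad\text{for all }U\in V_n .
\end{equation}
In contrast, $\Psi_\beta$ is negative at every nonzero projection.

\subsection{A Transport Cost with Reference Vectors}

We next realize $\Psi_\beta$ through a quadratic cost. The cost involves $N$
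vectors $x_i$, whose covariances are free, and $N+1$ reference vectors
$\xi_0,\dots,\xi_N$, whose covariances are held at $I$. Define
\[
\alpha_i=\frac12+\lambda\sum_{j:j\ne i}P_{ij},\qquad
\sigma=\lambda\sum_{i\ne j}P_{ij},\qquad
\ell_0(x)=\sum_i\alpha_ix_i,\qquad\ell_i(x)=\frac{x_i}2,
\]
and
\begin{align}
q_0(\xi,x)&=2\sum_{r=0}^N\langle\xi_r,\ell_r(x)\rangle
-\lambda\sum_{i\ne j}P_{ij}\langle x_i,x_j\rangle\nonumber\\
&=\sigma|\xi_0|^2+\sum_{i=1}^N\langle\xi_0+\xi_i,x_i\rangle
-\lambda\sum_{i\ne j}P_{ij}\langle x_i-\xi_0,x_j-\xi_0\rangle.\label{eq:q0}
\end{align}
For $y_1,\dots,y_N$ in any Euclidean space $\mathcal E$, completing the square
gives
\begin{equation}\label{eq:square}
-\lambda\sum_{i,j}P_{ij}\langle y_i,y_j\rangle
=\min_{u\in V\otimes\mathcal E}\sum_i
\big[\beta\langle u_i,u_i\rangle-\langle u_i,y_i\rangle\big].
\end{equation}

\begin{lem}\label{lem:coupling}
Suppose that the game is $n$-sound. For all positive definite $n\times n$
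matrices $A_1,\dots,A_N$, there is a coupling of $\xi_r\sim\calN(0,I)$ and
$x_i\sim\calN(0,A_i)$ such that
\[
\frac1n\E\,q_0(\xi,x)-\sum_i\tau\log A_i\ge2N+\sigma .
\]
\end{lem}

\begin{IEEEproof}
Let $S_i=A_i^{1/2}$, and let $C_i$ be matrices of operator norm at most $1$.
With $\xi_0,\zeta_1,\dots,\zeta_N$ independent and standard Gaussian, set
\[
\xi_i=C_i\xi_0+(I-C_iC_i^\T)^{1/2}\zeta_i,\qquad x_i=S_i\xi_i .
\]
Put $Y_i=S_iC_i-I$. For $i\ne j$, we have
$\frac1n\E\langle x_i-\xi_0,x_j-\xi_0\rangle=\tau(Y_i^\T Y_j)$. Take
expectations in \eqref{eq:q0}, add the nonpositive terms
$-\lambda P_{ii}\|Y_i\|^2$, and apply \eqref{eq:square}. This gives
\[
\frac1n\E\,q_0\ge\sigma+\min_{U\in V_n}\sum_i
\Big[\tau\big(S_iC_i(I-U_i)^\T\big)+\tau S_i+\tau U_i+\beta\|U_i\|^2\Big].
\]
Choose $(C_i)$ to maximize the right side. The sum is affine in $(C_i)$, which
ranges over a compact convex set, and convex in $U$. By the minimax theorem, we
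may therefore choose $C_i$ after $U$. Take $C_i$ orthogonal with
$C_i(I-U_i)^\T=|I-U_i^\T|$.

For positive definite $S$ and $H$, we have
$\tau(SH)\ge1+\tau\log S+\tau\log H$. Also, $|I-U_i^\T|$ and $|I-U_i|$ have the
same eigenvalues. Hence
\[
\tau\big(S_i(I+|I-U_i^\T|)\big)-\tau\log A_i\ge2+2\tau\log\frac{I+|I-U_i|}2 .
\]
The quantity in the lemma is thus at least
$2N+\sigma+\inf_{U\in V_n}\sum_i\Psi_\beta(U_i)$. Now use \eqref{eq:sound}.
\end{IEEEproof}

\begin{lem}\label{lem:majorant}
For any game, let $U\in V_n$ with all $U_i\in\calP$. Put
\[
M_0=\sigma I+\sum_{i=1}^N\Big[\frac I2+\Big(\frac12+\beta+2\epsilon\Big)U_i\Big],
\qquad M_i=\frac I2+\Big(\frac12+16\epsilon\Big)U_i .
\]
Then, for all vectors $\xi_r$ and $x_i$,
\[
q_0(\xi,x)\le\sum_{r=0}^N\xi_r^\T M_r\xi_r+\sum_{i=1}^Nx_i^\T(I+3U_i)^{-1}x_i .
\]
Moreover,
\begin{equation}\label{eq:gain}
\sum_{r=0}^N\tau M_r+\sum_{i=1}^N\big[1-\tau\log(I+3U_i)\big]
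\le2N+\sigma-\frac c{160}\sum_{i=1}^N\tau U_i .
\end{equation}
\end{lem}

\begin{IEEEproof}
Use \eqref{eq:square} with $y_i=x_i-\xi_0$ and $u_i=U_i\xi_0$. Since
$\lambda P_{ii}\le\epsilon$,
\[
q_0\le\sigma|\xi_0|^2+\sum_i\Big[\langle\xi_i,x_i\rangle
+\langle(I-U_i)\xi_0,x_i\rangle+(1+\beta)|U_i\xi_0|^2
+\epsilon|x_i-\xi_0|^2\Big].
\]
The $i$th bracket splits along the kernel and the range of $U_i$. For the
components in the kernel, use
\[
\langle\xi_i,x_i\rangle+\langle\xi_0,x_i\rangle+\epsilon|x_i-\xi_0|^2
\le|x_i|^2+\tfrac12|\xi_i|^2+\tfrac12|\xi_0|^2 .
\]
For the components in the range, use
\[
\langle\xi_i,x_i\rangle\le(\tfrac14-2\epsilon)|x_i|^2+(1+16\epsilon)|\xi_i|^2,
\qquad|x_i-\xi_0|^2\le2|x_i|^2+2|\xi_0|^2 .
\]
These inequalities hold because $\epsilon\le1/16$, and they prove the first
claim. The left side of \eqref{eq:gain} equals
$2N+\sigma+(\beta-\beta_0+18\epsilon)\sum_i\tau U_i$. Finally,
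$\beta-\beta_0\le-c/80$ and $18\epsilon=c/160$.
\end{IEEEproof}

\subsection{Construction of the Source}

A code is free to choose every conditional covariance, so the reference vectors
have to be simulated. We replace each of them by $J$ triples of terminals, where
$J$ is large. Besides the $N$ \emph{core} terminals $x_i$, the source has a
triple $t_{rj}=(t_{rj1},t_{rj2},t_{rj3})$ for each $0\le r\le N$ and
$1\le j\le J$. Thus $k=N+3(N+1)J$. Put
\[
v=\frac1{10}(7,-3,-3),\qquad\Lambda=\frac14+\sum_i\alpha_i^2,\qquad
\eta=\frac{400\Lambda}J,\qquad\kappa=\frac{4^{-N^2}c^2}{4\cdot10^6},
\]
and choose $J$ so that $10\eta N\le\kappa$. Define the rational matrix $K$ by
its quadratic form in scalar variables:
\begin{equation}\label{eq:K}
\sum_{r,j}|t_{rj}|^2+\frac34|x|^2-\lambda x^\T Px
-\sum_{r,j}\Big(v\cdot t_{rj}-\frac{10}J\ell_r(x)\Big)^2 .
\end{equation}
We have $|v|^2=0.67$ and $\sum_r|\ell_r(x)|^2\le\Lambda\sum_i|x_i|^2$. By
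$(a-b)^2\le\frac43a^2+4b^2$, the form \eqref{eq:K} is at least
$0.1\sum_{r,j}|t_{rj}|^2+(0.1-\eta)|x|^2$. Hence $\Sigma=K^{-1}$ satisfies
\begin{equation}\label{eq:Sigma}
I+\tfrac13\Pi_{\mathrm{core}}\preceq\Sigma\preceq20I,
\end{equation}
where $\Pi_{\mathrm{core}}$ is the projection onto the core coordinates. Define
the baseline rate
\[
C_0=\frac12\big[\log\det\Sigma+0.66(N+1)J+2N+\sigma\big].
\]

For a triple $t$ of vectors, write $v\cdot t=\sum_av_at_a$ and
$\bar t=(t_2+t_3)/2$, and put
\[
(l_1,l_2,l_3)=(0.42,0.12,0.12),\qquad
\Delta(t)=0.42|t_1-\bar t|^2+0.015|t_2-t_3|^2 .
\]
The form $\Delta$ is unchanged by a common shift of $t_1,t_2,t_3$, and its
largest eigenvalue is $0.63$. The off-diagonal part of $-|v\cdot t|^2$ is
$\sum_al_a|t_a|^2-\Delta(t)$. So the off-diagonal form of $K$ is
\begin{align}
q(t,x)={}&\sum_{r,j}\Big[\sum_al_a|t_{rja}|^2-\Delta(t_{rj})
+\frac{20}J\langle v\cdot t_{rj},\ell_r(x)\rangle\Big]
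-\lambda\sum_{i\ne i'}P_{ii'}\langle x_i,x_{i'}\rangle\nonumber\\
&-\frac{100}J\sum_r|\ell_r(x)|^2
+\frac{100}J\sum_i\Big(\alpha_i^2+\frac14\Big)|x_i|^2 .\label{eq:q}
\end{align}

\subsection{The Lower Bound for Sound Games}

\begin{prop}\label{prop:no}
If the game is $n$-sound, then
$\frac1n\Gamma_n(\Sigma^{\oplus s})\ge s(C_0-\kappa)$ for every $s\ge1$, where
$\Sigma^{\oplus s}$ is the block-diagonal source on $sk$ terminals.
\end{prop}

\begin{IEEEproof}
First let $s=1$. We choose the multiplier $Z$ in Proposition~\ref{prop:lower}.
Let $\omega^2=0.58\cdot49/36<0.88$, and let $Z_v$ be the Gram matrix of the
three planar vectors $(6\omega/7,0)$ and $(\omega,\pm\sqrt{0.88-\omega^2})$. Its
diagonal entries are $1-l_a$, and $Z_vv=0$. Let $Z$ be block diagonal, with
$Z_v$ on each triple and $\eta I$ on the core. By \eqref{eq:K}, the matrix $K$
fixes every vector that is supported on one triple and orthogonal to $v$. So
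does $\Sigma$, and therefore
\begin{equation}\label{eq:trZ}
\tr(Z\Sigma)\le2.34(N+1)J+20\eta N .
\end{equation}

Consider arbitrary covariances $A_i$ on the core and $A_{rja}$ on the triples.
Couple $\xi$ and $x$ as in Lemma~\ref{lem:coupling}, and set
$t_{rja}=A_{rja}^{1/2}\xi_r$. We use this coupling to bound $\calT(A)$ from
below.

Fix a triple, and write $S_a=A_{rja}^{1/2}=I+F_a$. Its terms
$\tau((1-l_a)S_a^2-2\log S_a)$ in \eqref{eq:lower}, together with the first two
terms of its bracket in \eqref{eq:q}, contribute at least
\[
\sum_a\tau(S_a^2-2\log S_a)-0.63\sum_a\|F_a\|^2\ge3+0.37\sum_a\|F_a\|^2 .
\]
Here we used $y^2-2\log y\ge1+(y-1)^2$. Next,
$v\cdot t_{rj}=\xi_r/10+\sum_av_aF_a\xi_r$, so
\[
\frac{20}{Jn}\E\langle v\cdot t_{rj},\ell_r\rangle
\ge\frac2{Jn}\E\langle\xi_r,\ell_r\rangle-\frac{0.67}2\sum_a\|F_a\|^2
-\frac{200}{J^2n}\E|\ell_r|^2 .
\]
The total coefficient of $\sum_a\|F_a\|^2$ is positive. Sum over all triples,
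and add the remaining terms of \eqref{eq:q} and the core terms of
\eqref{eq:lower}. The expression in braces in \eqref{eq:lower} is then at least
\[
3(N+1)J+\frac1n\E\,q_0-\sum_{i=1}^N\tau\log A_i
+\Big(\eta-\frac{300\Lambda}J\Big)\sum_{i=1}^N\tau A_i
\ge3(N+1)J+2N+\sigma .
\]
With \eqref{eq:trZ}, this gives
$\frac1n\Gamma_n(\Sigma)\ge C_0-10\eta N\ge C_0-\kappa$.

For general $s$, use the multiplier $Z^{\oplus s}$ and couple the $s$ blocks
independently. All the terms add.
\end{IEEEproof}

\subsection{Hiding Large Conditional Variances}

Lemma~\ref{lem:majorant} suggests using the conditional covariances $I+3U_i$ on
the core. Their eigenvalue $4$ exceeds the value $4/3$ provided by
\eqref{eq:Sigma}, so we cannot simply add an independent Gaussian mean. Instead,
we use these covariances on a small random subspace, and only with small
probability. Both the relative dimension of the subspace and the probability
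must be bounded below independently of the dimension of the strategy.

\begin{lem}\label{lem:hide}
Let $g_1,\dots,g_N$ be independent centered Gaussian vectors in $\R^m$ with
covariances at most $9I$. Let $\tilde g$ be the $N\times m$ matrix with rows
$g_i$, conditioned on $|g_i|^2\le18m$ for all $i$. Put $r=2000Nm$ and
$n=2r+N+1$. There is a random $N\times(n-m)$ matrix $w$, independent of
$\tilde g$, with the following property. If $O$ is an independent
Haar-distributed orthogonal $n\times n$ matrix, then the law of $[\tilde g,w]O$
is at most $4^{N^2}$ times the standard Gaussian law on $\R^{N\times n}$.
\end{lem}

\begin{IEEEproof}
Take $w=[w_1,w_2]$. Here $w_1$ is a fixed $N\times(r-m)$ matrix with
$w_1w_1^\T=rI-\diag(\E|g_i|^2)$, and $w_2$ is a standard Gaussian
$N\times(r+N+1)$ matrix. The Gram matrix of the rows of $[\tilde g,w]O$ is
$Y+w_2w_2^\T$, where
\[
Y=rI+\Xi,\qquad\Xi=\tilde g\tilde g^\T-\diag(\E|g_i|^2).
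\]
Both laws in the lemma are invariant under right multiplication by orthogonal
matrices. It therefore suffices to compare the laws of their Gram matrices, as
in the finite de Finetti theorems of \cite{DEL}.

The Wishart density with $\nu$ degrees of freedom is
$c_\nu(\det G)^{(\nu-N-1)/2}e^{-\tr G/2}$, where
\[
c_\nu^{-1}=2^{\nu N/2}\pi^{N(N-1)/4}\prod_{j=1}^N\Gamma\Big(\frac{\nu+1-j}2\Big)
\]
and $\Gamma(\cdot)$ is Euler's function. The ratio of the two Gram densities at
$G\succ0$ is thus
\[
f(G)=\frac{c_{r+N+1}}{c_{2r+N+1}}\,(\det G)^{-r}\,
\E\Big[\mathbf 1\{G\succ Y\}\det(G-Y)^{r/2}e^{\tr Y/2}\Big].
\]
By concavity, $\log\det(G-Y)\le\log\det(G/2)+N-2\tr(G^{-1}Y)$. With
$T=I-2rG^{-1}\prec I$, this gives
\begin{equation}\label{eq:ratio}
f(G)\le b_r\,\det(I-T)^{r/2}e^{r\tr T/2}\,\E\,e^{\tr(T\Xi)/2},\qquad
b_r=\prod_{j=2}^{N+1}\frac{\Gamma(r+j/2)}{\Gamma(r/2+j/2)}
\Big(\frac e{2r}\Big)^{r/2}.
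\end{equation}
Since $(\log\Gamma)'(y)\le\log y$,
\[
\log\frac{\Gamma(r+j/2)}{\Gamma(r/2+j/2)}
\le\int_{r/2}^r\Big(\log y+\frac j{2y}\Big)dy
=\frac r2\log\frac{2r}e+\frac j2\log2 .
\]
Hence $b_r\le2^{N(N+3)/4}\le2^{N^2}$.

Let $\theta$ be the operator norm of $T$, and put
$\theta_*=\min(\theta^2,\theta)$. For $y<1$, we have
$y+\log(1-y)\le-\frac14\min(y^2,|y|)$. Therefore
\begin{equation}\label{eq:det}
\det(I-T)^{r/2}e^{r\tr T/2}\le e^{-r\theta_*/8}=e^{-250Nm\theta_*}.
\end{equation}

It remains to bound the expectation in \eqref{eq:ratio}. If $\theta>1/18$, the
conditioning gives $\tr(T\Xi)/2\le27Nm\theta/2\le243Nm\theta_*$. If
$\theta\le1/18$, we remove the conditioning. This costs a factor of at most
$2^N$, because each event $|g_i|^2\le18m$ has probability at least $1/2$ by
Markov's inequality. Without the conditioning, $\tr(T\Xi)$ has the law of
$\zeta^\T H\zeta-\tr H$, where $\zeta$ is standard Gaussian in $\R^{Nm}$ and $H$
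is symmetric with operator norm at most $9\theta\le1/2$. Thus
\[
\E\,e^{\tr(T\Xi)/2}\le2^N\det(I-H)^{-1/2}e^{-\tr H/2}
\le2^Ne^{\tr H^2/2}\le2^Ne^{41Nm\theta_*}.
\]
In both cases, \eqref{eq:ratio} and \eqref{eq:det} give
$f(G)\le2^{N^2+N}\le4^{N^2}$.
\end{IEEEproof}

\subsection{The Upper Bound for Perfect Games}

\begin{prop}\label{prop:yes}
If the game is perfect, then $\CE(\Sigma^{\oplus s})\le s(C_0-2\kappa)$ for
every $s\ge1$.
\end{prop}

\begin{IEEEproof}
The $s$ blocks can be synthesized separately, so let $s=1$.

\emph{The decomposition.} Take $U^*\in V_m$ from Lemma~\ref{lem:subspace}, and
apply Lemma~\ref{lem:hide} to $g_i\sim\calN(0,9U_i^*)$. By that lemma, a
standard Gaussian $N\times n$ matrix $\Theta$ can be generated as follows. With
probability $4^{-N^2}$, set $\Theta=[\tilde g,w]O$. Otherwise, draw $\Theta$
from the normalized remainder of the Gaussian law. By \eqref{eq:Sigma}, we may
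write
\[
X=Y_0+\Theta/\sqrt3+\Omega\sim\pi_\Sigma^{\otimes n}
\]
with three independent terms. Here
$Y_0\sim\calN(0,\Sigma-I-\frac13\Pi_{\mathrm{core}})^{\otimes n}$, the matrix
$\Theta$ occupies the core rows, and $\Omega$ is standard Gaussian.

Let $W$ record which case occurred, together with $(Y_0,w,O)$ in the first case
and $(Y_0,\Theta)$ in the second. The rows of $\tilde g$ are independent, so the
rows of $Y=Y_0+\Theta/\sqrt3$ are independent given $W$. Put
$U_i=O^\T(U_i^*\oplus0)O$ in the first case and $U_i=0$ in the second. Then
$U\in V_n$, all $U_i\in\calP$, and
\begin{equation}\label{eq:EU}
\E\sum_i\tau U_i\ge4^{-N^2}\,\frac mn\,cN .
\end{equation}

Given $W$, each row belonging to a triple is Gaussian with covariance $I$. The
rows of $\tilde g$ are symmetric, and each is conditioned on an event of
probability at least $1/2$. So the centered conditional law $\mu_i$ of core row
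$i$ is at most twice $\calN(0,A_i)$, where $A_i=I+3U_i$. In particular,
$D(\mu_i\|\calN(0,A_i))\le\log2$, which reads
\begin{equation}\label{eq:entropy}
\log(2\pi e)-\frac2nh(\mu_i)+\tau\big(A_i^{-1}\Cov(\mu_i)\big)
\le1-\tau\log A_i+\frac{2\log2}n .
\end{equation}

\emph{The quadratic majorant.} We have
$v\cdot t=\frac1{10}t_1+\frac35(t_1-\bar t)$ and
\[
\frac{12}J\langle t_1-\bar t,\ell_r\rangle
\le0.36|t_1-\bar t|^2+\frac{100}{J^2}|\ell_r|^2
\le\Delta(t)+\frac{100}{J^2}|\ell_r|^2 .
\]
Substituting in \eqref{eq:q} gives
\[
q(t,x)\le\sum_{r,j,a}l_a|t_{rja}|^2
+\frac1J\sum_{j=1}^Jq_0\big((t_{rj1})_{r=0}^N,x\big)+\eta\sum_i|x_i|^2 .
\]
By Lemma~\ref{lem:majorant}, the hypothesis of Proposition~\ref{prop:upper}
holds with
\[
L_i=A_i^{-1}+\eta I\ \text{ on the core},\qquad
L_{rja}=l_aI+\mathbf 1\{a=1\}\,M_r/J\ \text{ on the triples}.
\]

\emph{The rate.} Combine \eqref{eq:upper}, \eqref{eq:MI}, and
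\eqref{eq:entropy}. Since $\E\,\tau\Cov(\mu_i)\le\Sigma_{ii}\le20$,
\begin{align*}
2\CE(\Sigma)\le{}&\log\det\Sigma+0.66(N+1)J
+\E\Big[\sum_r\tau M_r+\sum_i(1-\tau\log A_i)\Big]\\
&+20\eta N+\frac{2N\log2}n .
\end{align*}
Apply \eqref{eq:gain} and \eqref{eq:EU}, and let $m\to\infty$, so that
$m/n\to1/(4000N)$. We obtain
\[
\CE(\Sigma)\le C_0+10\eta N-\frac{4^{-N^2}c^2}{2\cdot160\cdot4000}
\le C_0+\kappa-3\kappa .
\]
\end{IEEEproof}

\subsection{Amplification of the Gap}

Given $\mathsf M$, compute the game of Lemma~\ref{lem:MIP}, and from it
$\Sigma$, $k$, and $\kappa$. The number $C_0$ can be computed to any accuracy.
Because $d$ is a sublinear error, a search finds an $s$ with
$s\kappa\ge2d(sk)+2$. Output the source $\Sigma^{\oplus s}$ on $sk$ terminals,
and a rational $R$ within $1$ of $s(C_0-3\kappa/2)$.

If $\mathsf M$ halts, Proposition~\ref{prop:yes} gives
$\CE(\Sigma^{\oplus s})\le R-d(sk)$. If it does not,
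Propositions~\ref{prop:no} and~\ref{prop:converse} give
$\CE(\Sigma^{\oplus s})\ge R+d(sk)$. This proves Theorem~\ref{thm:reduction}.

\section{Proof of Theorem \ref{thm:letters}}

Fix $n_0$. Whether a game is $n_0$-sound is a first-order statement about
finitely many real variables, so it is decidable by Tarski's theorem. The game
of every non-halting machine is $n_0$-sound. If no halting machine had an
$n_0$-sound game, this test would decide the halting problem. Hence some game is
both perfect and $n_0$-sound.

Build $\Sigma$ from this game, and take $s\ge1/\kappa$. For every $n\le n_0$,
Propositions~\ref{prop:no} and~\ref{prop:yes} give
\[
\frac1n\Gamma_n(\Sigma^{\oplus s})\ge s(C_0-\kappa)\ge\CE(\Sigma^{\oplus s})+1 .
\]

\end{document}
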